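# Adaptive observer design for rolling contact ODE-PDE systems with uncertain Dahl friction from inertial measurements alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a rigid body carried by rolling contacts with distributed Dahl friction and observed only through inertial sensors, such as the yaw rate gyro and lateral accelerometer of a car. The slips are not measured. The friction coefficient and stiffness of every contact are unknown constants, as is a disturbance such as road bank. Loads, pressure distributions and transport speeds are known, and the unknowns lie inside known bounded sets. The slips are assumed to satisfy two explicit slowness conditions on the time scale of one contact transit. It is proved that all states and parameters can then be estimated, with exponential convergence and linear noise gain, if and only if no contact force is arbitrarily close to constant over arbitrarily long intervals. The key step shows that a single slip peak determines the slip, the friction and the stiffness. For known stiffness and in the absence of disturbances and noise, a closed-form adaptive law is also given. It converges for all positive gains and all initial guesses when each force recurrently exceeds a computable threshold in both directions.

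## 1 Introduction

A vehicle with distributed tire friction is described by ordinary differential equations (ODEs) for the chassis, coupled with semilinear hyperbolic partial differential equations (PDEs) for the contact patches (Romano et al. 2026c). Its safety margin depends on the sideslip and on the tire-road friction, neither of which is measured in production cars. Romano et al. (2026a) designed an exponentially convergent adaptive observer for such systems. It uses sensors inside the tires, which deliver the slip and a signal linear in the friction parameters. It also requires known stiffnesses and a persistence of excitation (PE) condition on a filtered regressor.

This paper asks whether the tire sensors can be dispensed with, and along which motions. With chassis measurements alone, the input of each PDE is unknown, and the parameters enter its output nonlinearly. A small force may then indicate a small slip, a slippery road, or a soft tire.

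For distributed tire models, Romano et al. (2026d) reconstruct the states from yaw rate and lateral acceleration, but for the linearized system with known parameters, in which friction does not appear. The semilinear observer of Romano et al. (2026b) uses measured slip.

For finite-dimensional models, the closest result is that of Grip et al. (2008). They prove uniform global asymptotic stability of a sideslip observer with one friction parameter, under a PE condition and technical assumptions. Grip et al. (2009) treat road bank and discuss the difficulty of estimating it together with friction. Recent estimators adapt the stiffness (Ji et al. 2026), or fit tire parameters over a moving horizon with a local identifiability analysis (Ngoune et al. 2026). No global result with friction, stiffness and bank all unknown appears to be available.

The contributions are the following.

1. One sufficiently slow peak of the slip determines the slip, the friction and the stiffness from the force and the slip increments (Theorem 3.1).
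2. For slips that are slow in the sense of Assumption 2.3, and unknowns inside known bounded sets, robust exponential estimation of all states and parameters is possible exactly when every contact force keeps varying (Theorems 3.2 and 3.3). The variation may be arbitrarily small.
3. When friction is the only unknown parameter and there is no disturbance or noise, a law with two scalar states per contact converges globally under two-sided excitation (Theorem 3.4).

The friction model is that simulated by Romano et al. (2026a): Dahl friction with a rigid carcass and a slip-independent coefficient. The more general source terms allowed in their theory are not covered.

Several tools are classical. These are the delay description of rolling contact (e.g., Takács et al. 2009), sign-change arguments (Karlin 1968), and limiting equations (Artstein 1978). The first observer combines finite-horizon estimation (Michalska and Mayne 1995; Moraal and Grizzle 1995) with direct search (Kolda et al. 2003). The converse uses indistinguishability as in Sontag and Wang (1997). The second observer exploits monotone parameter dependence, an idea found in Tyukin et al. (2007).

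### Notation

The maximum norm on $\mathbb R^n$ is $\|\cdot\|$, and $\operatorname{osc}_I f\triangleq\max_I f-\min_I f$. A left inverse of $A$ is written $A^\dagger$, and $\operatorname{proj}_{\mathcal B}$ denotes componentwise clipping to a box $\mathcal B$. The letter $C$ denotes positive constants that may change between occurrences. The function $\psi(x)\triangleq1-e^{-x}$ satisfies, for $x\ge0$ and $\Lambda\ge1$,

$$xe^{-x}\le\frac{x}{1+x}\le\psi(x),\qquad \psi(\Lambda x)\le\Lambda\psi(x).\tag{1}$$

## 2 Problem statement

This section describes the system, the sensors, and the class of motions.

### 2.1 Structure of the ODE-PDE system

For $i=1,\dots,n_z$, $\xi\in(0,1)$ and $t>0$, consider

$$\dot X=A_1X+G_1F+b+w,\tag{2a}$$

$$\frac{\partial z_i}{\partial t}+\frac1{\tau_i}\frac{\partial z_i}{\partial\xi}=-\theta_i\sigma_i|v_i|z_i+2v_i,\qquad z_i(0,t)=0,\tag{2b}$$

$$v=A_2X+G_2U,\qquad F_i(t)=N_i\sigma_i\int_0^1p_i(\xi)z_i(\xi,t)\,d\xi.\tag{2c}$$

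Here $X(t)\in\mathbb R^{n_X}$ is the lumped state, $z_i$ the bristle deflection, $v_i$ the slip, $F_i$ the force, and $U$ a known continuous input. The matrices, the transit times $\tau_i>0$, the loads $N_i>0$ and the pressure distributions $p_i$ are known. Each $p_i$ is continuous on $[0,1]$, positive on $(0,1)$, and has unit integral.

The friction parameters $\theta_i>0$, the stiffnesses $\sigma_i>0$ and the vector $b$ are unknown constants, and $w$ is an unknown continuous disturbance. Set $d\triangleq A_2b$. All statements concern mild solutions defined for every $t\ge0$; see Romano et al. (2026c) for well-posedness.

**Assumption 2.1 (Boundedness).** There are known bounds $|v_i(t)|\le v_{\max}$ and $|d_i|\le d_{\max}$. Each pair $(\theta_i,\sigma_i)$ lies in a known compact rectangle $\mathcal P_i\subset\mathbb R_{>0}^2$.

The index $i$ is dropped whenever a single contact is discussed. In that case, write

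$$\mathcal P=[\theta_-,\theta_+]\times[\sigma_-,\sigma_+],\quad \kappa\triangleq\theta\sigma,\quad\kappa_+\triangleq\theta_+\sigma_+,\quad\varrho\triangleq\frac{\sigma_+}{\sigma_-},\quad S\triangleq2N\tau\int_0^1\xi p\,d\xi .$$

For $t\ge\tau$, integration of (2b) along characteristics gives

$$z(\xi,t)=\mathscr Z_\kappa[v](\xi,t)\triangleq2\int_{t-\tau\xi}^t e^{-\kappa\int_s^t|v|}\,v(s)\,ds,\qquad F=\mathscr F_{\theta,\sigma}[v]\triangleq N\sigma\int_0^1p\,\mathscr Z_{\theta\sigma}[v]\,d\xi.\tag{3}$$

Both expressions are odd in $v$ and depend only on its restriction to $[t-\tau,t]$. They are Lipschitz in $(v,\theta,\sigma)$ on bounded sets, with the supremum norm for $v$. Moreover,

$$\mathscr F_{\theta,\sigma}[v](t)\le S\sigma\max\Big\{0,\max_{[t-\tau,t]}v\Big\}.\tag{4}$$

For positive $v$, define

$$\Gamma(\xi,t)\triangleq\kappa\int_{t-\tau\xi}^tv,\qquad W\triangleq pe^{-\Gamma},\qquad\Delta(\xi,t)\triangleq v(t)-v(t-\tau\xi).$$

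Then (3) yields

$$F=\frac{2N}\theta\int_0^1p\,\psi(\Gamma)\,d\xi,\qquad\dot F=2N\sigma\int_0^1W\Delta\,d\xi.\tag{5}$$

### 2.2 Assumptions on the measurements and on the motion

The measurements are

$$Y_1=C_1X+n_1,\qquad Y_2=C_2F+n_2,\tag{6}$$

with continuous noises $n_1,n_2$. Let $\nu_{[s,t]}\triangleq\max_{[s,t]}(\|w\|+\|n_1\|+\|n_2\|)$.

**Assumption 2.2 (Inertial sensing).** There is a matrix $E$ with $A_1=EC_1$, and $C_1b=0$. The matrices $A_2$ and $\begin{bmatrix}C_1G_1\\C_2\end{bmatrix}$ have full column rank.

Section 4 verifies this for yaw rate and lateral acceleration. Choose $R_1,R_2$ with $R_1C_1G_1+R_2C_2=I_{n_z}$, and define

$$\Pi(t)\triangleq R_1\Big(Y_1(t)-\int_0^tC_1EY_1\Big)+R_2\int_0^tY_2,\qquad\eta(t)\triangleq A_2\Big(\int_0^tEY_1+G_1\Pi(t)\Big)+G_2U(t).$$

Integrating (2a) shows that, for $s\le t$,

$$\Big\|\Pi(t)-\Pi(s)-\int_s^tF\Big\|+\big\|v(t)-v(s)-\eta(t)+\eta(s)-(t-s)d\big\|\le C(1+t-s)\nu_{[s,t]}.\tag{7}$$

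The sensors thus provide the impulse of each force, and each slip up to an unknown offset and drift. No measurement is differentiated.

**Assumption 2.3 (Regular slips).** Each slip is Lipschitz continuous, and there are $t_{\rm r},T_0\ge0$ such that:

- **(R1)** $[t_{\rm r},\infty)$ splits into intervals of length at least $\tau$, on each of which $v$ is monotone, possibly constant.
- **(R2)** For all $t\ge t_{\rm r}$,

$$\operatorname{osc}_{[t,t+\tau]}v\le\frac1{4\varrho}\min\Big\{\max_{s\ge0,\ |s-t|\le T_0}|v(s)|,\ \frac1{\kappa_+\tau}\Big\}.$$

Regular slips may change sign. They may also be constant, so this assumption supplies no excitation.

**Definition 2.1.** A continuous signal $f$ is *persistently unsteady* if there are $T,\varepsilon>0$ such that $\operatorname{osc}_{[t,t+T]}f\ge\varepsilon$ for all $t\ge0$.

The Lipschitz bound and the numbers $t_{\rm r},T_0,T,\varepsilon$ are called the *constants of the slip*.

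## 3 Adaptive observer design

Identifiability is established first. The observer and the converse result follow, and the case of known stiffness is treated last.

### 3.1 Parameter identifiability

**Definition 3.1.** Let $v$ be continuous on $[t_-,t_+]$, with $M\triangleq\max v>0$ and $\omega\triangleq\operatorname{osc}v$. It is a *peak* if:

- it is nondecreasing on $[t_-,t_{\rm p}]$ and nonincreasing on $[t_{\rm p},t_+]$, for some $t_{\rm p}\in[t_-+\tau,t_+-\tau]$;
- $v(t_-)<M$ and $v(t_+)<M$;
- $\omega\le\frac1{4\varrho}\min\{M,\frac1{\kappa_+\tau}\}$.

A peak is positive, and it determines the force on $\mathcal I\triangleq[t_-+\tau,t_+]$.

**Lemma 3.1.** *Let $v$ be a peak. Then $F$ is not constant on $\mathcal I$. Further, let $k=k_1v+k_0$ with $k_0,k_1\in\mathbb R$, let $K(\xi,t)\triangleq\int_{t-\tau\xi}^tk$, and let $q=f(K)$ with $f$ continuous and strictly decreasing. If*

$$\int_0^1Wq\Delta\,d\xi=0\qquad\text{for all }t\in\mathcal I,\tag{8}$$

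*then $q$ has a zero in $[0,1]\times\mathcal I$, and $k$ has a zero in $[t_-,t_+]$.*

*Proof.* Write $\{v=M\}=[t_{\rm a},t_{\rm b}]$. At $t=\max\{t_-+\tau,t_{\rm a}\}$, one has $v(t)=M>v(t-\tau)$. Hence $\Delta(\cdot,t)$ is nonnegative and not identically zero. This gives $\dot F(t)>0$, and (8) forces $q(\cdot,t)$ to vanish somewhere.

Suppose that $k$ has no zero. Then $q$ is strictly monotone in $\xi$.

*Case $t_{\rm b}-t_{\rm a}<\tau$.* By (5), $\dot F(t_{\rm p})>0>\dot F(t_{\rm p}+\tau)$. Fix an intermediate $t$ with $\dot F(t)=0$. Since $v$ is unimodal, there is $\xi_*\in[0,1]$ with $\Delta\le0$ on $[0,\xi_*]$ and $\Delta>0$ on $(\xi_*,1]$. Also $\Delta\not\equiv0$, because $[t-\tau,t]$ contains $t_{\rm p}$ and is longer than $[t_{\rm a},t_{\rm b}]$. The integrand in

$$\int_0^1W\big(q-q(\xi_*,t)\big)\Delta\,d\xi$$

therefore has one sign and is not identically zero. However, the integral vanishes by (8) and $\dot F(t)=0$.

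*Case $t_{\rm b}-t_{\rm a}\ge\tau$.* For both $t=t_{\rm a}+\tau$ and $t=t_{\rm b}$, one has $v\equiv M$ on $[t-\tau,t]$. So $q$ and $W$ have the same profiles $q_M$ and $W_M$ at these two times. Let $\rho>0$ be small.

At $t=t_{\rm a}+(1-\rho)\tau$, the function $\Delta$ is zero on $[0,1-\rho]$ and positive on $(1-\rho,1]$. By (8), $q(\cdot,t)$ has a zero in $[1-\rho,1]$. Letting $\rho\to0$ gives $q_M(1)=0$.

At $t=t_{\rm b}+\rho\tau$, the ratio $\Delta/(v(t)-M)$ lies in $[0,1]$ and equals one for $\xi\ge\rho$. Dividing (8) by $v(t)-M$ and letting $\rho\to0$ gives $\int_0^1W_Mq_M\,d\xi=0$. This is impossible for a strictly monotone $q_M$ with $q_M(1)=0$. ∎

**Theorem 3.1 (One peak identifies the contact).** *Let $v$ be a peak and $(\theta,\sigma)\in\mathcal P$.*

*(a) If $c\in\mathbb R$, $(\bar\theta,\bar\sigma)\in\mathcal P$ and $\mathscr F_{\bar\theta,\bar\sigma}[v+c]=\mathscr F_{\theta,\sigma}[v]$ on $\mathcal I$, then $(c,\bar\theta,\bar\sigma)=(0,\theta,\sigma)$.*

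*(b) The derivatives of $\mathscr F_{\theta,\sigma}[v+c]$ with respect to $c$, $\theta$ and $\sigma$, at $c=0$, are linearly independent on $\mathcal I$.*

*Proof.* (a) By (1), (4) and (5),

$$\frac{S\sigma(M-\omega)}{1+\kappa\tau(M-\omega)}\le F\le S\bar\sigma\max\{0,M+c\}.$$

Thus $M+c>0$, and

$$\frac\omega{M+c}\le\varrho\omega\Big(\frac1{M-\omega}+\kappa\tau\Big)\le\frac13+\frac14.$$

It follows that $v+c$ is positive and that

$$\frac\omega M+\kappa_+\tau\omega<1,\qquad\frac\omega{M+c}+\kappa_+\tau\omega<1.\tag{9}$$

Formula (5) now applies to both forces. Equating their time derivatives gives (8) with

$$k=\bar\kappa(v+c)-\kappa v,\qquad q=\frac{\bar\sigma}\sigma e^{-K}-1,\qquad\bar\kappa\triangleq\bar\theta\bar\sigma.$$

By Lemma 3.1, both $k$ and $q$ have zeros. This conclusion and (9) are unchanged when the two contacts are exchanged, so assume $\bar\kappa\ge\kappa$. Put $\lambda\triangleq1-\kappa/\bar\kappa\ge0$. Then $k=\lambda\bar\kappa(v-u)$ for some $u\in[M-\omega,M]$, and

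$$v-u\le\frac\omega Mv\le\omega.\tag{10}$$

Hence $\bar\kappa(v+c)\le\Lambda\kappa v$, with $\Lambda\triangleq1+\lambda\bar\kappa\omega/(\kappa M)$. Equality of the forces and (1) give $\bar\theta/\theta\le\Lambda$. Therefore

$$\frac\sigma{\bar\sigma}=\frac\kappa{\bar\kappa}\,\frac{\bar\theta}\theta\le1-\lambda\Big(1-\frac\omega M\Big)\le e^{-\lambda(1-\omega/M)}.$$

Since $K\le\lambda\kappa_+\tau\omega$ by (10),

$$1+q\ge\exp\Big(\lambda\Big(1-\frac\omega M-\kappa_+\tau\omega\Big)\Big).$$

As $q$ has a zero, (9) forces $\lambda=0$. Then $\bar\kappa=\kappa$ and $k\equiv0$, so $c=0$. Finally, (5) gives $\bar\theta=\theta$, and hence $\bar\sigma=\sigma$.

(b) Suppose that the derivative vanishes on $\mathcal I$ in a direction $(c',\theta',\sigma')$ of the variables $(c,\log\theta,\log\sigma)$. Reversing the direction if necessary, assume $\lambda\triangleq\theta'+\sigma'\ge0$. With $k=\kappa(\lambda v+c')$, the hypothesis reads

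$$\int_0^1p\big(e^{-\Gamma}K-\theta'\psi(\Gamma)\big)\,d\xi=0.\tag{11}$$

Its time derivative is (8) with $q=\sigma'-K$. Lemma 3.1 gives $k=\lambda\kappa(v-u)$ with $u\in[M-\omega,M]$. By (10), $K\le\lambda\omega\Gamma/M$, so (1) and (11) imply $\theta'\le\lambda\omega/M$. Consequently,

$$q=\lambda-\theta'-K\ge\lambda\Big(1-\frac\omega M-\kappa\tau\omega\Big).$$

Since $q$ has a zero, $\lambda=0$. Then $k\equiv0$ gives $c'=0$, (11) gives $\theta'=0$, and so $\sigma'=0$. ∎

**Remark 1.** The relaxation lag of a tire is known to shorten as the slip grows (Pacejka 2012). The proof uses an exact form of this effect. The time at which the force peaks depends on $\kappa v$ but not on the scale of the force, and this separates friction from stiffness.

The next lemma extracts peaks from unsteady motion.

**Lemma 3.2.** *Let $v_n$ be regular, persistently unsteady signals with common constants and $|v_n|\le v_{\max}$, and let $t_n\to\infty$. A subsequence of $v_n(t_n+\cdot)$ converges locally uniformly on $\mathbb R$ to some $v_\infty$. Moreover, there are $s_j\to-\infty$ such that $v_\infty(s_j+\cdot)\to v_*$ locally uniformly, where $v_*$ or $-v_*$ is a peak on some interval.*

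*Proof.* The limits exist along subsequences by the Arzelà-Ascoli theorem. They inherit (R2) and unsteadiness on all of $\mathbb R$. They also inherit (R1): subdivide the monotonicity intervals to have lengths in $[\tau,2\tau]$, and extract convergent endpoints.

Let $M\triangleq\limsup_{t\to-\infty}|v_\infty(t)|\ge\varepsilon/2$, and choose $s_j\to-\infty$ with $|v_\infty(s_j)|\to M$. Up to a subsequence and a sign, $v_*(0)=M=\sup|v_*|$. The component $[t_{\rm a},t_{\rm b}]$ of $\{v_*=M\}$ containing $0$ is bounded, by unsteadiness.

Take the monotonicity intervals $[r_1,r_2]$ and $[r_3,r_4]$ with $r_1<t_{\rm a}\le r_2$ and $r_3\le t_{\rm b}<r_4$. The function $v_*$ must be nondecreasing on the first and nonincreasing on the second. Hence $t_{\rm a}\le r_2\le r_3\le t_{\rm b}$. Set

$$t_-=\max\{r_1,t_{\rm a}-\tau\},\qquad t_{\rm p}=r_2,\qquad t_+=\min\{r_4,t_{\rm b}+\tau\}.$$

The first two requirements of Definition 3.1 hold by construction, and the third follows from (R2). ∎

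### 3.2 Adaptive observer

Each contact has four unknowns,

$$\vartheta(t)\triangleq(v(t),d,\theta,\sigma)\in\mathcal B\triangleq[-v_{\max},v_{\max}]\times[-d_{\max},d_{\max}]\times\mathcal P.$$

Fix a horizon $H>0$. A candidate $\bar\vartheta=(\bar u,\bar d,\bar\theta,\bar\sigma)\in\mathcal B$ at time $t$ generates the slip

$$v_{t,\bar\vartheta}(s)\triangleq\bar u+\eta(s)-\eta(t)+(s-t)\bar d$$

and, for $t\ge H+\tau$, the residual

$$J_t(\bar\vartheta)\triangleq\max_{s\in[t-H,t]}\Big|\Pi(t)-\Pi(s)-\int_s^t\mathscr F_{\bar\theta,\bar\sigma}[v_{t,\bar\vartheta}]\Big|.$$

Only increments of $\Pi$ and $\eta$ over a bounded window are needed. The residual measures the estimation error on the whole of $\mathcal B$.

**Lemma 3.3.** *Let Assumptions 2.1–2.3 hold, and let the slip be persistently unsteady. There are $H_0,\beta_1>0$ and, for each $H\ge H_0$, a constant $\beta_2\ge1$ such that*

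$$\beta_1\|\bar\vartheta-\vartheta(t)\|-\beta_2\nu\le J_t(\bar\vartheta)\le\beta_2\big(\|\bar\vartheta-\vartheta(t)\|+\nu\big)\tag{12}$$

*for all $t\ge H+\tau$ and $\bar\vartheta\in\mathcal B$, where $\nu=\nu_{[t-H-\tau,t]}$. These numbers depend on the solution only through the constants of the slip.*

*Proof.* See Appendix A. ∎

Choose a sampling period $h\in(0,H]$, an integer $Q\ge1$, and any $\hat\vartheta(0)\in\mathcal B$. The estimate $\hat\vartheta=(\hat v,\hat d,\hat\theta,\hat\sigma)$ evolves as follows.

*Propagation.* Between the times $jh$ and $(j+1)h$, the last three components are held constant. The first is $v_{jh,\hat\vartheta(jh)}(t)$, clipped to $[-v_{\max},v_{\max}]$.

*Update.* At $t=jh\ge H+\tau$, let $\vartheta^-$ be the propagated value. Choose any $\hat\vartheta(t)\in\mathcal B$ with

$$J_t(\hat\vartheta(t))\le\min_{g\in[-Q,Q]^4\cap Q^{-1}\mathbb Z^4}J_t\Big(\operatorname{proj}_{\mathcal B}\big(\vartheta^-+J_t(\vartheta^-)g\big)\Big).\tag{13}$$

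A fixed finite number of residual evaluations achieves (13). Any optimizer that does at least as well may be used instead.

*Reconstruction.* Stacking the contacts, set

$$\hat X=A_2^\dagger(\hat v-G_2U),\qquad\hat b=A_2^\dagger\hat d,\qquad\hat z_i(\cdot,t)=\mathscr Z_{\hat\theta_i(t)\hat\sigma_i(t)}\big[v_{t,\hat\vartheta_i(t)}\big](\cdot,t),\tag{14}$$

where the argument of $\mathscr Z$ is clipped to $[-v_{\max},v_{\max}]$. The total error is

$$e\triangleq\|X-\hat X\|+\|z-\hat z\|_{L^\infty(0,1)}+\|\theta-\hat\theta\|+\|\sigma-\hat\sigma\|+\|b-\hat b\|.$$

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold, and let every slip be persistently unsteady. For every sufficiently large $H$, every $h\in(0,H]$ and every sufficiently large $Q$, there is $\beta>0$ such that*

$$e(t)\le\beta\big(2^{-(t-s)/h}+\nu_{[s,t]}\big),\qquad0\le s\le t,\quad t\ge\max_i\tau_i,\tag{15}$$

*for all initial estimates in the boxes $\mathcal B_i$. The thresholds for $H$ and $Q$, and the constant $\beta$, depend on the solution only through the constants of the slips.*

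*Proof.* Consider one contact, with $H\ge H_0$ and $Q\ge2(1+h)\beta_2^2/\beta_1$. At an update time, let $D^\mp$ and $J^\mp$ denote $\|\hat\vartheta-\vartheta\|$ and the residual before and after the update. The first step is to show that

$$J^+\le\beta_2(J^-/Q+\nu).\tag{16}$$

If $J^-\le\beta_2\nu$, this follows by taking $g=0$ in (13). Otherwise, (12) gives $D^-\le2J^-/\beta_1\le QJ^-$. Some trial point in (13) is then within $J^-/Q$ of $\vartheta$, because clipping does not increase the distance to $\vartheta$. The upper bound in (12) yields (16).

Applying (12) to both sides of (16) gives

$$\beta_1D^+\le\frac{\beta_2^2}Q(D^-+\nu)+2\beta_2\nu,\qquad\text{so that}\qquad D^+\le\frac{D^-}{2(1+h)}+C\nu.$$

By (7), propagation over at most one period turns an error $D$ into at most $(1+h)D+C\nu$. The errors $D_j$ at the times $jh$ thus satisfy

$$D_j\le\tfrac12D_{j-1}+C\nu_{[jh-H-\tau,\,jh]},\qquad jh\ge H+\tau.$$

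If $t-s\ge H+\tau+h$, iterate this over the indices with $s+H+\tau\le jh\le t$, starting from the bound $\operatorname{diam}\mathcal B$. This gives (15) for $\|\hat\vartheta-\vartheta\|$. By (7) and the Lipschitz continuity of (3), the estimates (14) satisfy the same bound. For smaller $t-s$, it suffices to enlarge $\beta$, since clipping bounds all errors a priori. ∎

By (12), exact minimization of $J_t$ in the unperturbed case gives the true values at the first update.

Condition (R1) excludes fast ripples. These are harmless when they are small compared with the excitation.

**Proposition 3.1.** *For each $\varepsilon>0$ there is $\omega_*>0$, independent of $T$, with the following property. For slips that are persistently unsteady with constants $T$ and $\varepsilon$, Lemma 3.3 and Theorem 3.2 remain valid when (R1) and (R2) are replaced by $\operatorname{osc}_{[t,t+\tau]}v\le\omega_*$ for all $t\ge t_{\rm r}$.*

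*Proof.* See Appendix B. ∎

### 3.3 Necessity of the excitation condition

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold for a solution with $w=0$ and with each $(\theta_i,\sigma_i)$ in the interior of $\mathcal P_i$. The following are equivalent.*

*(i) Every force $F_i$ is persistently unsteady.*

*(ii) Every slip $v_i$ is persistently unsteady.*

*(iii) There are a causal observer driven by $(U,Y_1,Y_2)$ and constants $\alpha,\beta>0$ such that*

$$e(t)\le\beta\big(e^{-\alpha(t-s)}+\nu_{[s,t]}\big),\qquad0\le s\le t,\quad t\ge\max_i\tau_i,$$

*for all solutions with the same $U$ and $v$, whatever the admissible parameters, disturbance and noise.*

*If (i) fails, no observer satisfies this bound even for the friction parameters alone.*

*Proof.* Theorem 3.2 shows that (ii) implies (iii).

Suppose that (ii) holds and that some force is not persistently unsteady. Then its oscillation tends to zero on intervals $[t_n-n,t_n]$. Apply Lemma 3.2 to the corresponding slip. The force of $v_\infty$ is constant on $(-\infty,0]$, so that of $v_*$ is constant on $\mathbb R$. This contradicts Lemma 3.1. Hence (ii) implies (i).

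Now suppose that (ii) fails for some contact. Along a subsequence, its slip tends uniformly to a constant $u$ on intervals $[t_n-n,t_n]$. By (3), its force tends uniformly to $\mathscr F_{\theta,\sigma}[u]$ on $I_n\triangleq[t_n-n+\tau,t_n]$. So (i) fails.

There is $(\bar\theta,\bar\sigma)\in\mathcal P$ with $\bar\theta\ne\theta$ and $\mathscr F_{\bar\theta,\bar\sigma}[u]=\mathscr F_{\theta,\sigma}[u]$. This is trivial if $u=0$. Otherwise, the steady force is strictly monotone in $\sigma$ by (5), and the intermediate value theorem supplies $\bar\sigma$ for each $\bar\theta$ near $\theta$.

Solve (2b) with the same slips and with these parameters at that contact, obtaining $\bar z$ and $\bar F$. Then $(X,\bar z)$ solves (2) with $\bar w=G_1(F-\bar F)$. With $\bar n_1=0$ and $\bar n_2=C_2(F-\bar F)$, it produces exactly the noise-free measurements of the original solution. These perturbations tend to zero uniformly on $I_n$.

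An observer returns the same $\hat\theta(t_n)$ for both solutions. The bound in (iii) would make it converge both to $\theta$ and to $\bar\theta$. Thus (iii) fails. ∎

Since $F=\dot\Pi$ in the unperturbed case, condition (i) can be read from the sensors without any tire model.

### 3.4 A closed-form adaptive law for known stiffness

Suppose now that the $\sigma_i$ are known and that $b$, $w$, $n_1$ and $n_2$ vanish, as in Romano et al. (2026a). At each contact, $v=\eta+c$ with $c$ constant. Fix $h>0$, and let $\langle f\rangle(t)$ be the mean of $f$ over $[t-h,t]$. The mean force $\langle F\rangle=(\Pi(t)-\Pi(t-h))/h$ is measured. For $t\ge h+\tau$, define

$$\varsigma\triangleq\operatorname{sgn}\langle F\rangle,\qquad\chi\triangleq\max\Big\{0,\frac{|\langle F\rangle|}{S\sigma}-\operatorname{osc}_{[t-h-\tau,t]}\eta\Big\},\qquad\chi_\pm\triangleq\max\{0,\pm\varsigma\chi\}.$$

The adaptive law is

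$$\dot{\hat c}=\gamma_1\chi\tilde F,\qquad\dot{\hat\theta}=-\gamma_2\hat\theta\,\varsigma\chi\tilde F,\qquad\tilde F(t)\triangleq\big\langle F-\mathscr F_{\hat\theta(t),\sigma}[\eta+\hat c(t)]\big\rangle(t).\tag{17}$$

The states are reconstructed as in (14) from the slip $\eta+\hat c(t)$, without clipping.

**Theorem 3.4.** *In this setting, let Assumption 2.2 hold and let the slips be bounded. Suppose that, at each contact, there are $T,\varepsilon>0$ with*

$$\int_t^{t+T}\chi_+\ge\varepsilon,\qquad\int_t^{t+T}\chi_-\ge\varepsilon,\qquad t\ge h+\tau.\tag{18}$$

*Then, for all $\gamma_1,\gamma_2>0$ and all initial values $\hat c\in\mathbb R$ and $\hat\theta>0$, the errors in $X$, $z$ and $\theta$ tend to zero exponentially, uniformly on compact sets of initial values. Neither Assumption 2.3 nor known bounds on the unknowns are required.*

*Proof.* By (4) and oddness, $\chi(t)>0$ implies $\varsigma(t)v\ge\chi(t)$ on $[t-h-\tau,t]$. In particular, $\chi$ is bounded.

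Two monotonicity properties are needed. First, for positive $v$, (5) gives

$$-\frac{\partial F}{\partial\log\theta}=\frac{2N}\theta\int_0^1W(e^\Gamma-1-\Gamma)\,d\xi\ge\frac N\theta\int_0^1W\Gamma^2\,d\xi.\tag{19}$$

Second, let $z$ and $z'$ correspond to slips $v$ and $v+\delta$ of any sign, with $\delta>0$ and both slips bounded in modulus by $B$. Along a characteristic,

$$\frac d{dt}(z'-z)=-\kappa|v+\delta|(z'-z)+\big[2\delta-\kappa(|v+\delta|-|v|)z\big].$$

Since $\kappa|z|\le2(1-e^{-\kappa B\tau})$ by (3), the bracket lies in $[2\delta e^{-\kappa B\tau},4\delta]$. Therefore

$$S\sigma e^{-2\kappa B\tau}\delta\le\mathscr F_{\theta,\sigma}[v+\delta]-\mathscr F_{\theta,\sigma}[v]\le2S\sigma\delta.\tag{20}$$

Put $x\triangleq(\hat c-c)/\gamma_1$ and $y\triangleq\log(\hat\theta/\theta)/\gamma_2$. Add and subtract $\langle\mathscr F_{\hat\theta,\sigma}[v]\rangle$ in $\tilde F$. When $\chi>0$, (19) and (20) give

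$$\tilde F=-a_1x+\varsigma a_2y,\qquad C^{-1}\le a_1\le C,\qquad C^{-1}\chi^2\le a_2\le C,$$

with $C$ uniform on bounded sets of $(x,y)$. In the variables $u_\pm\triangleq x\pm y$, the law (17) becomes

$$\dot u_\varsigma=0,\qquad\dot u_{-\varsigma}=\chi\big[-(a_1+a_2)u_{-\varsigma}+(a_2-a_1)u_\varsigma\big].\tag{21}$$

Both derivatives vanish when $\chi=0$. Since $|a_2-a_1|\le a_1+a_2$, the function

$$V\triangleq|x|+|y|=\max\{|u_+|,|u_-|\}$$

is nonincreasing. Solutions are thus global, and $C$ can be fixed along each of them.

Fix $s$, and let $\zeta_\pm(t)\triangleq V(s)-|u_\pm(t)|\ge0$ for $t\ge s$. Using $a_1+a_2-|a_2-a_1|=2\min\{a_1,a_2\}$ in (21) gives, almost everywhere,

$$\dot\zeta_\pm\ge-C\zeta_\pm+C^{-1}\chi_\mp^3V(s).$$

By (18) and Hölder's inequality, $\zeta_\pm(s+T)\ge\rho V(s)$ with $\rho=C^{-1}e^{-CT}\varepsilon^3T^{-2}>0$. Hence $V(s+T)\le(1-\rho)V(s)$. The state errors are bounded by a multiple of the sum of $V$ over the contacts, by the Lipschitz continuity of (3). ∎

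## 4 An example from vehicle dynamics

The assumptions are now examined for the vehicle of Romano et al. (2026a).

### 4.1 Single-track model

Let $X=[v_y\ \ r]^{\rm T}$ collect the lateral velocity and the yaw rate, and let $U$ collect the steering angles. With speed $v_x$, mass $m$, yaw inertia $I_z$ and axle distances $l_1,l_2$,

$$A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\quad G_1=-\begin{bmatrix}1/m&1/m\\l_1/I_z&-l_2/I_z\end{bmatrix},\quad G_2=-v_xI_2.$$

For contact lengths $L_i$, the transit times are $\tau_i=L_i/v_x$. A constant road bank gives $b=[b_1\ \ 0]^{\rm T}$, where $b_1$ is the lateral component of gravity.

The gyro and the accelerometer correspond to $C_1=[0\ \ 1]$ and $C_2=-[1\ \ 1]/m$. Then $C_1b=0$, $E=[-v_x\ \ 0]^{\rm T}$, and

$$\det A_2=-(l_1+l_2),\qquad\det\begin{bmatrix}C_1G_1\\C_2\end{bmatrix}=\frac{l_1+l_2}{mI_z}.$$

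Assumption 2.2 therefore holds for every vehicle, whether it understeers or oversteers.

### 4.2 Size of the admissible motions

The front axle in that example has $v_x=20$ m/s, $L_1=0.11$ m and $\sigma_1=165$ m⁻¹, so $\tau_1=5.5$ ms. Suppose that it is known only that $\theta_1\in[0.25,2.5]$ and $\sigma_1\in[110,220]$ m⁻¹. A slip $v_0+A\sin\Omega t$ is then regular and persistently unsteady whenever

$$A>0,\qquad0<\Omega\le22\ \text{rad/s},\qquad A\Omega\le7.5\ \text{m/s}^2.$$

The mean $v_0$ is unrestricted, and $A$ may be arbitrarily small.

For the law (17), the same example gives $S\sigma\approx3.5$ kN s/m. If $|\dot v_1|\le2$ m/s² and $h=10$ ms, adaptation is active whenever the mean front force exceeds about 110 N in magnitude.

## 5 Conclusions

For distributed Dahl contacts with regular slips and unknowns inside known bounded sets, inertial sensors suffice to estimate the states, the friction, the stiffness and a constant bank. Robust exponential estimation is possible exactly when every contact force is persistently unsteady. With known stiffness, no perturbations and two-sided excitation, a closed-form law converges globally.

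The horizon, mesh size and noise gain in Theorem 3.2 come from a compactness argument and are not explicit. No simulations or experiments are reported. Quantitative versions, slip-dependent friction, flexible carcasses and variable speed remain open.

## Appendix A. Proof of Lemma 3.3

Write $\delta\triangleq\bar\vartheta-\vartheta(t)=(c_0,c_1,\bar\theta-\theta,\bar\sigma-\sigma)$, and let $\iota(s)\triangleq s$. Shift time so that $t=0$, and define

$$J^0\triangleq\max_{s\in[-H,0]}\Big|\int_s^0\big(\mathscr F_{\bar\theta,\bar\sigma}[v+c_0+c_1\iota]-\mathscr F_{\theta,\sigma}[v]\big)\Big|.$$

By (7) and the Lipschitz continuity of (3), $J^0\le C\|\delta\|$ and, for $\nu\le1$, $|J_t-J^0|\le C\nu$, with $C$ depending on $H$. The latter bound extends to $\nu>1$ because $|\mathscr F_{\theta,\sigma}|\le2N/\theta_-$. Since $J^0$ is nondecreasing in $H$, it remains to find one $H_0$ and one $\beta_1>0$ for which $J^0\ge\beta_1\|\delta\|$.

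Suppose that none exist. For each $n$, there are then a slip $v_n$ with the given constants, a time $t_n\ge n+\tau$, parameters $(\theta_n,\sigma_n)$, and $\delta_n\ne0$, such that $J^0<\|\delta_n\|/n$ with $H=n$. Pass to a subsequence along which

$$(\theta_n,\sigma_n)\to(\theta,\sigma),\qquad\delta_n\to\delta,\qquad\frac{\delta_n}{\|\delta_n\|}\to\delta'=(c_0',c_1',\theta',\sigma').$$

Take $v_\infty$, $s_j$ and $v_*$ from Lemma 3.2. By oddness, assume that $v_*$ is a peak on $[t_-,t_+]$.

*Case $\delta\ne0$.* Passing to the limit in the integrals and differentiating gives

$$\mathscr F_{\bar\theta,\bar\sigma}[v_\infty+c_0+c_1\iota]=\mathscr F_{\theta,\sigma}[v_\infty]\qquad\text{on }(-\infty,0].$$

Evaluate this on $s_j+\mathcal I$ and let $j\to\infty$. If $c_1\ne0$, the slip on the left tends uniformly to $+\infty$ or to $-\infty$. By (5), its force tends to the constant $\pm2N/\bar\theta$. Then $\mathscr F_{\theta,\sigma}[v_*]$ is constant on $\mathcal I$, contradicting Lemma 3.1. So $c_1=0$, and $\mathscr F_{\bar\theta,\bar\sigma}[v_*+c_0]=\mathscr F_{\theta,\sigma}[v_*]$ on $\mathcal I$. Theorem 3.1(a) gives $\delta=0$, a contradiction.

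*Case $\delta=0$.* Fix $j$ so large that $s_j+t_+<0$ and $v_\infty>0$ on $s_j+[t_-,t_+]$. For large $n$, the true and candidate slips are both positive there. Formula (5) applies and is continuously differentiable in the slip and the parameters. The force differences divided by $\|\delta_n\|$ thus converge uniformly on $s_j+\mathcal I$. Their integrals over subintervals are at most $2/n$ in modulus, so the limit vanishes:

$$(c_0'+c_1's_j)\phi_1^j+c_1'\phi_2^j+\theta'\phi_3^j+\sigma'\phi_4^j=0\qquad\text{on }\mathcal I.$$

Here $\phi_1^j,\dots,\phi_4^j$ are the derivatives of $\mathscr F_{\theta,\sigma}[v_\infty(s_j+\cdot)+c_0+c_1\iota]$ with respect to $c_0,c_1,\theta,\sigma$, at $c_0=c_1=0$.

As $j\to\infty$, they converge uniformly to the corresponding derivatives for $v_*$. The first of these is $2N\sigma\tau\int_0^1\xi W\,d\xi>0$. Dividing by $s_j$ therefore gives $c_1'=0$. Letting $j\to\infty$ and applying Theorem 3.1(b) gives $\delta'=0$, which contradicts $\|\delta'\|=1$. ∎

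## Appendix B. Proof of Proposition 3.1

Appendix A uses (R1) and (R2) only to find an interval on which $v_*$, up to sign, is positive and has three properties. These are a nonconstant force, conclusion (a) of Theorem 3.1 for $|c|\le2v_{\max}$, and conclusion (b).

Under the new hypothesis, let $v_*$ be any limit of backward shifts of $v_\infty$. Its range contains an interval of length $\varepsilon$. Up to sign, it therefore maps some compact interval $\mathcal I=[t_-+\tau,t_+]$ onto a subinterval of $[\varepsilon/4,v_{\max}]$ of length $\varepsilon/4$. If $\omega_*\le\varepsilon/8$, then $v_*\ge\varepsilon/8$ on $[t_-,t_+]$. It suffices to show that all such signals have the three properties, for all parameters in $\mathcal P$, once $\omega_*$ is small.

Otherwise, take counterexamples with $\omega_*\to0$. Along a subsequence, their parameters converge and their ranges on $\mathcal I$ contain a common open interval $\mathcal U\subset(0,\infty)$. For each $u\in\mathcal U$, suitable windows of length $\tau$ converge uniformly to the constant $u$. Hence one of the three properties fails on $\mathcal U$ for the steady characteristic

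$$\Phi_{\theta,\sigma}(u)\triangleq\frac{2N}\theta\int_0^1p(\xi)\,\psi(\theta\sigma\tau u\xi)\,d\xi.$$

A failure of (a) with parameter differences tending to zero yields a failure of (b) after normalization, as in Appendix A.

However, $\Phi_{\theta,\sigma}$ is strictly increasing, so it is not constant.

For (a), equality of the forces implies $u+c>0$, so $\Phi_{\bar\theta,\bar\sigma}(u+c)=\Phi_{\theta,\sigma}(u)$ on $\mathcal U$. By analyticity, this identity holds on $\mathbb R$. Letting $u\to\infty$ gives $\bar\theta=\theta$, setting $u=0$ gives $c=0$, and the slopes at zero give $\bar\sigma=\sigma$.

For (b), the steady version of (11) extends in the same way to all real $u$. Letting $u\to\infty$ gives $\theta'=0$, setting $u=0$ gives $c'=0$, and then $\sigma'=0$. None of the three properties fails, which is the required contradiction. ∎
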